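\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Rate}{\mathcal{E}}
\newcommand{\Avg}{\overline{\mathcal{E}}}
\newcommand{\nats}{\mathbb{N}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Agnostic Learning with Sample Compression Schemes\\ under a Fixed Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the logarithm in the agnostic sample compression rate
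$\sqrt{k\log(n/k)/n}$ survives when the distribution stays fixed as $n$ grows.
For $k\ge2$ all of it does: already for nearest-neighbor reconstruction in Hilbert space,
every learner suffers this rate at almost every $n$ under some single distribution.
For $k=1$ the optimal rate at typical sample sizes is $1/\sqrt n$.
Unlabeled data, which do not improve the worst case, move the logarithm to the denominator:
with $n^2$ unlabeled points, the optimal rate at typical sample sizes is $\sqrt{k/(n\log(n/k))}$.
\end{abstract}

\section{Introduction}

A classifier that can be rebuilt from $k$ of its $n$ training examples cannot overfit by much \citep{LW86}.
In the agnostic case, the reconstruction with the least empirical error has expected excess risk at most of order
\begin{equation}\label{eq:classic}
\sqrt{\frac{k\log(n/k)}{n}}
\end{equation}
over the best reconstruction \citep{GHS05}.
\citet{HK18} proved that \eqref{eq:classic} is tight, whereas classes of VC dimension $k$ admit the rate $\sqrt{k/n}$.
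Later work removed the logarithm for compression functions with a stability property \citep{HK21,CG23}.

The lower bound of \citet{HK18} chooses a new reconstruction function and a new distribution for each $n$.
A learning curve, however, belongs to one distribution.
For a fixed class of classifiers this distinction has been studied extensively \citep{Sch97,AL98,BHMHY21}, and it matters:
a VC class can be learned agnostically at rate $o(n^{-1/2})$ under each fixed distribution \citep{HM26}.
That theory does not cover \eqref{eq:classic}, where the competitor is drawn from the sample and improves with $n$.
We ask whether one distribution can force the logarithm along the whole learning curve.
We have not found this question in the literature.

Our main result (Section~\ref{sec:two}) is that it can when $k\ge2$, even for the nearest-neighbor rule
and even if the learner may output an arbitrary classifier.
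When $k=1$ it cannot (Section~\ref{sec:one}).
More generally, let the learner see $Ln$ points, of which $n$ are labeled, and average over sample sizes up to $N$ on a logarithmic scale.
We show that the optimal average of $\sqrt n$ times the excess risk is of order
\begin{equation}\label{eq:answer}
\frac{\sqrt{k\log(N/k)}}{\Lambda}\quad(k\ge2),
\qquad
\frac1{\sqrt\Lambda}\quad(k=1),
\qquad\text{where }\Lambda=\log\bigl(2\min\{L,N/k\}\bigr).
\end{equation}
Thus unlabeled data can save a factor $\log(N/k)$.
Gains from unlabeled data are known in other settings \citep{GBB19,GPS19}.
Here there is no gain in the worst case at a given $n$, since the hard distributions of \citet{HK18} share one marginal.
The averaging cannot be dropped even for a fixed distribution:
Section~\ref{sec:gc} characterizes the reconstruction functions that pay the logarithm infinitely often,
however many unlabeled points are available.

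\section{Compression Schemes of Size at Least Two}\label{sec:two}

Let $\X$ be a standard Borel space and $\Y=\{-1,1\}$.
A \emph{reconstruction function} $\rho$ of size $k$ maps each multiset $S$ of at most $k$ elements of $\X\times\Y$
to a classifier $\rho(S):\X\to\Y$, with $\rho(S)(x)$ jointly measurable in $S$ and $x$.
Let $Z_1,Z_2,\ldots$ be independent examples with distribution $P$.
Write $R(h)=P\{(x,y):h(x)\ne y\}$, write $\hat R_n(h)$ for the empirical error on $Z_1,\ldots,Z_n$, and put
\[
\Hh_n=\bigl\{\rho(\{Z_i:i\in I\}):I\subseteq\{1,\ldots,n\},\ |I|\le k\bigr\}.
\]

For $L\in\nats$, an \emph{$L$-learner} $A$ is a sequence of measurable rules.
Its $n$th rule receives $Z_1,\ldots,Z_n$ and $(L-1)n$ independent unlabeled points from the marginal of $P$,
and returns any classifier $\hat h_n$.
A compression function $\kappa$ gives the $1$-learner $\hat h_n=\rho(\kappa(Z_1,\ldots,Z_n))$.
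The \emph{learning curve} of $A$ is
\[
\Rate(n)=\Bigl(\E\Bigl[R(\hat h_n)-\min_{h\in\Hh_n}R(h)\Bigr]\Bigr)_+ .
\]
For compression functions this is the excess risk studied by \citet{HK18}.
To measure the whole curve, take $\X=\ell_2$ (all uncountable standard Borel spaces are isomorphic) and define
\[
\Avg(N,k,L)=\sup_\rho\ \inf_{A}\ \sup_P\ \frac1{\log(N/k)}\sum_{n=k}^N\frac{\Rate(n)}{\sqrt n},
\]
where $A$ ranges over $L$-learners.
Up to a constant factor, the inner expression is the mean of $\sqrt n\,\Rate(n)$ under the weights $1/n$,
which count all ranges $[m,2m]$ about equally. The word \emph{typical} refers to these weights.

By \eqref{eq:classic}, $\Avg(N,k,L)\lesssim\sqrt{k\log(N/k)}$.
A distribution that is hard only on $[N/2,N]$ accounts for just $\sqrt{k/\log(N/k)}$.
We show that both extremes occur.
Throughout, $c$ and $C$ are sufficiently large numerical constants, and $\lesssim,\gtrsim,\asymp$ hide numerical constants only.
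The nearest-neighbor reconstruction $\rho_{\rm NN}(S)$ predicts $1$ at $x$ exactly when some point of $S$ nearest to $x$ has label $1$.

\begin{theorem}\label{thm:lower}
Let $\X=\ell_2$, $\rho=\rho_{\rm NN}$ and $k\ge2$. For every $L$-learner there is a distribution $P$ such that
\[
\Rate(n)\gtrsim\frac1{\log(2L)}\sqrt{\frac{k\log(n/k)}n}
\]
for all $n\ge cLk$ outside a set of density zero. If $k\ge c\log(2L)$, this holds for all $n\ge cLk$.
\end{theorem}

The matching upper bound comes from keeping the set of candidates frozen over a long range of sample sizes.
Given $m\ge k$ independent unlabeled points, let $\F_m$ consist of all $\rho(S)$,
where $S$ comprises at most $k$ of these points with arbitrary labels.

\begin{theorem}\label{thm:upper}
For every $k\ge1$, $\rho$ and $P$, if $\hat h_n$ minimizes $\hat R_n$ over $\F_m$, then
\[
\sum_{n=1}^m\frac{\Rate(n)}{\sqrt n}\lesssim\sqrt{k\log(em/k)}.
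\]
\end{theorem}

For example, at sample size $n>k$ use the least $m\ge n$ of the form $k2^{2^i}$, $i\ge0$.
This takes at most $n^2$ unlabeled points, and the bounds for successive $i$ form a geometric series.
By Markov's inequality, for every $P$ and every $N\ge ck$,
\[
\Rate(n)\lesssim\frac1\delta\sqrt{\frac{k}{n\log(N/k)}}
\]
for all $n\in[k,N]$ outside a set carrying a fraction $\delta$ of the weight.
The two arguments give the optimal rate for every amount of unlabeled data.

\begin{corollary}\label{cor:tight}
For $k\ge2$, $L\ge1$ and $N\ge ck$, with $\Lambda$ as in \eqref{eq:answer},
\[
\Avg(N,k,L)\asymp\frac{\sqrt{k\log(N/k)}}{\Lambda}.
\]
\end{corollary}

We begin with a random distribution that underlies all of our lower bounds.
It superposes one sign-estimation problem for each scale of $n$.
As in \citet{HK18}, each compression point will specify the signs of one block of cells.
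The new difficulty is that different scales must share the same probability mass.
We therefore concentrate the bias of each problem on a hidden finite set.
Once the problem has become easy, a single rare example reveals that set, and the rest of the space is free for a later problem.

Fix $w\in\nats$ and, for each \emph{level} $j=1,2,\ldots$, positive integers $s_j,n_j,u_j$ such that the numbers
\[
q_j=\frac1{16}\sqrt{\frac{s_j}{wn_j}}
\]
sum to at most $1/4$. Finitely many levels are also allowed.
Cut $[0,1)$ into $w$ equal intervals, let $I_j$ be the one numbered $j\bmod w$, and cut $I_j$ into $s_j$ equal \emph{cells} of level $j$.
Independently, give each of these cells a uniform sign and $K_j=2^9(u_j+1)^2$ independent uniform \emph{hidden points}, labeled with that sign.
Let $\omega$ denote all of these choices.
Let $U_j$ be uniform on the labeled hidden points of level $j$, and let $U$ be uniform on $[0,1)\times\Y$.

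For $i\ge0$, let $\mu_i$ be a measure on $\X\times\Y$ that depends only on levels $1,\ldots,i$ of $\omega$
and under which the label is a fair coin independent of the point.
Its total mass $\pi_i$ must be deterministic, with
\begin{equation}\label{eq:masses}
\sum_{i\ge0}\pi_i\le\frac14,\qquad u_j\sum_{i\ge j}\pi_i\le\frac1{32}\quad(j\ge1).
\end{equation}
Given a fixed Borel map $\Phi:[0,1)\to\X$, put
\[
P_\omega=\Phi_*\Bigl(\bar qU+\sum_jq_jU_j\Bigr)+\sum_i\mu_i .
\]
Here $\Phi_*$ applies $\Phi$ to the point and keeps the label, and $\bar q\ge1/2$ makes the total mass one.
Let $e_j(h)$ be the fraction of hidden points of level $j$ misclassified by $h\circ\Phi$. Under $P_\omega$,
\begin{equation}\label{eq:risk}
R(h)=R_0+\sum_jq_je_j(h),\qquad R_0=\frac12\Bigl(1-\sum_jq_j\Bigr).
\end{equation}

\begin{lemma}\label{lem:hidden}
Let $\hat h$ be computed from at most $u_j$ independent draws from $P_\omega$, of which at most $n_j$ are labeled.
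Then $\varepsilon=\E[e_j(\hat h)\mid\omega]$ satisfies $\E\varepsilon\ge3/8$ and $\Prob(\varepsilon<1/8)\le2e^{-s_j/32}$.
\end{lemma}

\begin{proof}
Condition on all levels other than $j$, and drop the subscript from $s_j,u_j,q_j,K_j$.
Let $\sigma\in\{-1,1\}^s$ be the signs of level $j$. We make three replacements.

First replace $\sum_{i\ge j}\mu_i$ by a fixed measure of the same mass.
By \eqref{eq:masses} this changes $\varepsilon$ by at most $1/32$. Call the new value $\varepsilon'$.
The distribution now depends on level $j$ only through $U_j$.

Second, moving one of the $Ks$ hidden points changes $\varepsilon'$ by at most $(u+1)/(Ks)$.
By the bounded differences inequality, $\varepsilon'\ge\E[\varepsilon'\mid\sigma]-1/32$ except with probability $e^{-s}$.

Third, $\E[\varepsilon'\mid\sigma]$ is the probability of an error on a test example from $U_j$.
The training and test draws select some hidden point of level $j$ twice with probability at most $(u+1)^2/(Ks)\le1/32$.
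Otherwise the selected points are independent and uniform in their cells.
Hence $\E[\varepsilon'\mid\sigma]\ge\psi(\sigma)-1/32$, where $\psi(\sigma)$ is the error probability
when $U_j$ is replaced, in both training and testing, by the uniform distribution on $I_j$ labeled according to $\sigma$.

Let $Q_\sigma$ be the law of the training data in this last experiment,
and let $Q$ be their law when the labels given by $\sigma$ are replaced by fair coins.
Unlabeled points have the same law in both cases.
For a labeled example, before $\Phi$ is applied, the noise component and the level-$j$ component together have density
$\bar q+wq\pm wq$ on $I_j$ with respect to $U$ in the first case, and $\bar q+wq$ in the second. Everything else agrees.
Data processing and the bound of relative entropy by $\chi^2$-divergence give
\[
{\rm KL}(Q_\sigma\|Q)\le n_j\cdot\frac1w\cdot\frac{(wq)^2}{\bar q+wq}\le2n_jwq^2=\frac s{128}.
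\]
Let $\bar h_r\in[-1,1]$ be the mean of $\hat h\circ\Phi$ on cell $r$,
so that $\frac12-\psi(\sigma)=\frac1{2s}\E_{Q_\sigma}\sum_r\sigma_r\bar h_r$.
By the variational formula for relative entropy,
\[
\E_\sigma\exp\Bigl\{\frac s4\Bigl(\frac12-\psi(\sigma)\Bigr)\Bigr\}
\le e^{s/128}\,\E_Q\E_\sigma\exp\Bigl\{\frac18\sum_r\sigma_r\bar h_r\Bigr\}\le e^{s/64}.
\]
Jensen's inequality gives $\E\psi\ge7/16$, and Markov's inequality gives $\Prob(\psi\le1/4)\le e^{-s/32}$.
The claims follow, since $7/16-2/32=3/8$ and $1/4-3/32>1/8$.
\end{proof}

Next we describe what the rare examples reveal.
For each $i\ge1$, fix a finite partition of $[0,1)$ into intervals so short that, with probability at least $1-2^{-i-3}$,
the hidden points of levels $1,\ldots,i+w$ lie in distinct intervals.
Let $\Omega$ be the event that this holds for all $i$, so that $\Prob(\Omega)\ge7/8$.
Define the \emph{table} $\tau_i:[0,1)\to\{-1,0,1\}$ as follows.
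On an interval of the $i$th partition containing exactly one hidden point of level at most $i$, it equals the label of that point.
Elsewhere it is $0$. Put $\tau_0=0$.
Then $\tau_i$ depends only on levels $1,\ldots,i$ and belongs to a fixed finite set $\T_i$.
On $\Omega$, it gives the label of every hidden point of level at most $i$, and it vanishes at the hidden points of levels $i+1,\ldots,i+w$.
The cells of these $w$ levels partition $[0,1)$, and we call them the \emph{$i$-cells}.

Finally, any finite nonempty sets $\D_0,\D_1,\ldots$ of Borel functions $[0,1)\to[-3,3]$ can be represented in $\ell_2$.
Choose orthonormal vectors $v_{i,f}$, for $i\ge0$ and $f\in\D_i$, and put
\begin{equation}\label{eq:embed}
\Phi(x)=\sum_{i\ge0}\frac{2^{-i}}{|\D_i|}\sum_{f\in\D_i}f(x)\,v_{i,f}.
\end{equation}
Then $\langle v_{i,f},\Phi(x)\rangle$ has the sign of $f(x)$.
Among any vectors $v_{i,f}$ with the same index $i$, those nearest to $\Phi(x)$ are those with the largest $f(x)$.

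\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take
\[
w=\lceil\log_4L\rceil+23,\qquad n_j=k4^{j+w},\qquad u_j=Ln_j,\qquad s_j=(k-1)\lceil j/w\rceil,
\]
and put $n_0=k4^w$. Then
\begin{equation}\label{eq:q}
s_j\ge\frac{k(j+w)}{4w},\qquad \frac12\le\frac{q_{j+1}}{q_j}\le\frac1{\sqrt2},\qquad 2^{-j-2w}\le q_j\le\frac1{32},
\end{equation}
and in particular $\sum_jq_j\le1/4$.

Since $\sum_{t=i+1}^{i+w}\lceil t/w\rceil=i+w$, we can split the $i$-cells into $k-1$ \emph{blocks} of $i+w$ cells each.
An \emph{address} of index $i$ is a function that equals $1$ on some set of cells from one block and $-1$ everywhere else.
There are at most $k2^{i+w}$ of them.
The \emph{correct} address of a block equals $1$ exactly on the cells of that block with positive sign.
Let $\D_i$ consist of the addresses of index $i$ and the functions $-2\tau$ for $\tau\in\T_i$, and define $\Phi$ by \eqref{eq:embed}.
We identify an address $f$ with $v_{i,f}$, and call $v_{i,-2\tau_i}$ the \emph{key} of index $i$.

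For $i\ge1$, let $\mu_i$ put mass $\pi_i=1/(64Ln_i)$ on the key of index $i$.
Let $\mu_0$ put mass $1/16$ on the key of index $0$ and, for every $i\ge0$, spread mass $2^{-i/2}/32$ evenly over the addresses of index $i$.
All these points receive fair-coin labels, and \eqref{eq:masses} holds.

Fix $j\ge1$, $n\in(n_{j-1},n_j]$ and $\omega\in\Omega$. We claim that
\begin{equation}\label{eq:bench}
\E\Bigl[\min_{h\in\Hh_n}R(h)\Bigm|\omega\Bigr]\le R_0+\frac{q_j}{16}.
\end{equation}
Split the sample into two parts, each of size at least $n_j/8$.
Let $J$ be the largest $i\le j$ whose key occurs with label $-1$ in the first part.
Form a compression set from this example and one copy of each correct address of index $J$ that occurs with label $1$ in the second part.
It has at most $k$ elements. If no such key occurs, put $J=-\infty$ and use the empty set.

Consider a hidden point with label $y$ and level $t\le J+w$.
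If $t\le J$, the key has value $-2y$ there and the addresses have values $\pm1$.
So the nearest neighbor has label $y$ provided that at least one address is present.
If $t>J$, the key has value $0$, the correct address of the point's own block has value $y$, and all other correct addresses have value $-1$.
So the nearest neighbor has label $y$ provided that the address of that block is present.
In either case one specified labeled address suffices.
Its mass is at least $2^{-j/2}/(64k2^{j+w})$, so, given the first part, it is absent from the second with probability at most
\[
\exp\bigl(-2^{j/2+w-9}\bigr)\le2^{-j-2w-7}\le q_j/100 .
\]
Thus the levels $t\le J+w$ contribute at most $q_j/100$ to the expectation of \eqref{eq:risk}.

Now consider the levels $t>J+w$.
For $t\le j+16$, this event requires that the key of index $\max\{t-w,0\}$, with label $-1$, be absent from the first part.
Its expected number of occurrences there is at least $4^{j-t+w-5}/L$ if $t>w$, and at least $4^{j+w-4}$ if $t\le w$.
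Both numbers are at least $4^{j-t+18}$.
Substituting $a=j+16-t$ and using \eqref{eq:q}, these levels contribute at most
\begin{equation}\label{eq:uncovered}
\sum_{t\le j+16}q_t\exp\bigl(-4^{j-t+18}\bigr)+\sum_{t>j+16}q_t
\le q_j\sum_{a\ge0}2^a\exp\bigl(-4^{a+2}\bigr)+\frac{2^{-17/2}q_j}{1-2^{-1/2}}\le\frac{q_j}{50}.
\end{equation}
This proves \eqref{eq:bench}.

Put $\varepsilon_n=\E[e_j(\hat h_n)\mid\omega]$.
By \eqref{eq:risk} and \eqref{eq:bench}, $\Rate(n)\ge q_j(\varepsilon_n-1/16)$ on $\Omega$.
Lemma~\ref{lem:hidden} and \eqref{eq:q} therefore give
\begin{equation}\label{eq:bayes}
\E_\omega\Rate(n)\ge q_j\Bigl(\frac38-\frac18-\frac1{16}\Bigr)\gtrsim\frac1w\sqrt{\frac{k\log(n/k)}n}\qquad(n>k4^w).
\end{equation}

To select one $\omega$, call $n>n_0$ \emph{exceptional} if $\varepsilon_n<1/8$.
On $\Omega$, every other $n>n_0$ has $\Rate(n)\ge q_j/16$, which is the required bound.
By Lemma~\ref{lem:hidden} and \eqref{eq:q}, $n$ is exceptional with probability at most $2(n/k)^{-\alpha}$, where $\alpha=k/(200w)$.
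The sum of $1/n$ over exceptional $n$ thus has finite expectation, so almost surely the exceptional set has density zero.
If $k\ge400w$, then $\alpha\ge2$, and the expected number of exceptional $n$ is at most
$2k4^{-w(\alpha-1)}\le2k4^{-k/400}<1/2$.
In that case some $\omega\in\Omega$ has none.
\end{proof}

We record a truncated version of this argument.
Let $L$ and $w\ge23$ be arbitrary, and keep only the levels $1,\ldots,w$ and the key and addresses of index $0$.
The relation between $L$ and $w$ was used only for $t>w$.
Hence \eqref{eq:bayes} still holds for $k4^w<n\le k4^{2w}$.

For the upper bound, fix $P$ and let $G(h)$ be a centered Gaussian process with the same covariances as the losses $\mathbf 1[h(X)\ne Y]$.
Its variances are at most $1/4$.
For a finite class $\F$ and $\lambda\ge0$, write $\Delta(h)=R(h)-\min_\F R$ and
\[
M_n(\F,\lambda)=\max_{h\in\F}\bigl[\sqrt n\,(R(h)-\hat R_n(h))-\lambda\Delta(h)\bigr],
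\qquad
W(\F,\lambda)=\E\max_{h\in\F}\bigl[G(h)-\lambda\Delta(h)\bigr].
\]
The function $W(\F,\cdot)$ is Lipschitz and nonincreasing, and $0\le W\le\sqrt{\log|\F|}$.
A minimizer $\hat h_n$ of $\hat R_n$ over $\F$ attains $M_n(\F,\sqrt n)$.
Substituting it into $M_n(\F,\sqrt n/2)$ shows that, for every sample,
\begin{equation}\label{eq:slope}
\sqrt n\,\Delta(\hat h_n)\le2\bigl[M_n(\F,\sqrt n/2)-M_n(\F,\sqrt n)\bigr].
\end{equation}
After $M_n$ is replaced by $W$, these differences telescope over $n$.
Similar summations of a potential along a learning curve appear in \citet{HKS94} and, for Gaussian channels, in \citet{GSV05}.
The replacement uses Lindeberg's method with a smoothed maximum, as in \citet{Cha05} and \citet{CCK13}.

\begin{lemma}\label{lem:gauss}
Let $\F$ be a fixed class, and let $d\ge\max\{1,\log|\F|\}$. For $n\ge d$ and $\lambda\ge0$,
\begin{equation}\label{eq:clt}
|\E M_n(\F,\lambda)-W(\F,\lambda)|\lesssim d^{2/3}n^{-1/6}.
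\end{equation}
Consequently, for integers $N_2\ge N_1\ge d$, empirical risk minimization over $\F$ satisfies
\begin{equation}\label{eq:window}
\sum_{n=N_1}^{N_2}\frac{\E\Delta(\hat h_n)}{\sqrt n}
\le6\Bigl[W\bigl(\F,\sqrt{N_1}/2\bigr)-W\bigl(\F,\sqrt{N_2}\bigr)\Bigr]+Cd^{2/3}N_1^{-1/6}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\beta=(d\sqrt n)^{1/3}\le\sqrt n$ and $F(x)=\beta^{-1}\log\sum_h e^{\beta(x_h-\lambda\Delta(h))}$.
Then $F$ is within $d/\beta$ of the corresponding maximum.
The vector $\sqrt n(R-\hat R_n)$ is a sum of $n$ independent centered vectors.
Replace them one at a time by independent copies of $G/\sqrt n$, which have the same first two moments.

At a given step let $\zeta$ be either version of the summand, and let $x$ be the sum of the others.
Define probabilities $p_h\propto e^{\beta(x_h-\lambda\Delta(h))}$, and put $\bar\zeta_h=\zeta_h-\sum_{h'}p_{h'}\zeta_{h'}$.
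For $\theta\in[0,1]$, Jensen's inequality bounds the corresponding probabilities at $x+\theta\zeta$ by $p_he^{\beta|\bar\zeta_h|}$.
The third derivative of $\theta\mapsto F(x+\theta\zeta)$ is $\beta^2$ times the third central moment of $\bar\zeta$ under those probabilities.
Its absolute value is therefore at most
\[
8\beta^2\sum_hp_he^{\beta|\bar\zeta_h|}|\bar\zeta_h|^3 .
\]
Given $x$, the variable $\sqrt n\,\bar\zeta_h$ is either bounded by $2$ or centered Gaussian with variance at most $1$.
So this bound has expectation $O(\beta^2n^{-3/2})$.
By Taylor's theorem the total error is $O(d/\beta+\beta^2/\sqrt n)$, which is \eqref{eq:clt}.

Now take expectations in \eqref{eq:slope}, apply \eqref{eq:clt}, divide by $n$ and sum.
A given $\lambda$ lies in $[\sqrt n/2,\sqrt n]$ only if $\lambda^2\le n\le4\lambda^2$, and the sum of $1/n$ over such $n$ is at most $3$.
Integrating against $-dW(\F,\lambda)$ gives \eqref{eq:window}.
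\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n\le m$. If we attach their unobserved labels to the first $n$ unlabeled points, we see that $\F_m$ contains a class distributed as $\Hh_n$.
Hence $\Rate(n)\le\E\Delta(\hat h_n)$, with $\Delta$ taken relative to $\F_m$.
Condition on the unlabeled points and let $d=\lceil k\log(2em/k)\rceil\ge\log|\F_m|$.
The terms with $n<d$ sum to at most $2\sqrt d$.
By \eqref{eq:window} with $N_1=d$, the others sum to $O(\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For $L\le4$ the upper bound follows from \eqref{eq:classic}.
For $L\ge5$ let $\gamma=\min\{L-1,\lfloor N/k\rfloor\}\ge4$.
On the range $k\gamma^{i-1}<n\le k\gamma^i$, use the rule of Theorem~\ref{thm:upper} with $m=k\gamma^i\le(L-1)n$.
Then $(k,N]$ is covered by $O(\log(N/k)/\Lambda)$ ranges, each contributing $O(\sqrt{k\log(N/k)})$ to the sum.

For the lower bound let $w^*=\lfloor\frac12\log_4(N/k)\rfloor$.
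If $\lceil\log_4L\rceil+23\le w^*$, use \eqref{eq:bayes}. Otherwise use its truncated version with $w=w^*$.
In both cases $w\lesssim\Lambda$, and \eqref{eq:bayes} holds for $k4^{w^*}<n\le k4^{2w^*}$.
On this range both $\log(n/k)$ and $\sum1/n$ are of order $\log(N/k)$.
Sum over the range and choose an $\omega$ that attains at least the average.
\end{proof}

\section{Compression Schemes of Size One}\label{sec:one}

In the construction above, one rare key combines with many common addresses, so that many new competitors arrive at once.
When $k=1$ the competitors arrive one at a time.
The worst case at a given $n$ is still $\sqrt{\log(n)/n}$ \citep{HK18}, but no distribution can sustain it.

\begin{theorem}\label{thm:one}
Let $k=1$ and let $\hat h_n$ minimize $\hat R_n$ over $\Hh_n$. For every $\rho$, every $P$ and all integers $N_2\ge N_1\ge4$,
\[
\sum_{n=N_1}^{N_2}\frac{\Rate(n)}{\sqrt n}\lesssim\log\frac{N_2}{N_1}+\sqrt{\log N_1}.
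\]
In particular, every interval $[N,Ne^{\sqrt{\log N}}]$ with $N\ge4$ contains an $n$ with $\Rate(n)\lesssim1/\sqrt n$.
\end{theorem}

This average rate is optimal, and the effect of unlabeled data can again be determined.

\begin{theorem}\label{thm:one-tight}
For $L\ge1$ and $N\ge c$, with $\Lambda$ as in \eqref{eq:answer},
\[
\Avg(N,1,L)\asymp\frac1{\sqrt\Lambda}.
\]
\end{theorem}

Theorem~\ref{thm:one} separates learning from uniform convergence, although their worst-case rates agree.
To see this, take the halfspace rule $\rho(\{(x,y)\})=\sign\langle x,\cdot\rangle$ on $\ell_2$, with orthonormal basis $v_1,v_2,\ldots$.
Let the labels be fair coins.
With probability $1/2$ let $X=v_i$, where $i$ has probability proportional to $i^{-2}$.
Otherwise let $X=\sum_i\pm2^{-i}v_i$ with independent signs.
For large $n$, with high probability the sample contains $\gtrsim\sqrt n$ distinct vectors $v_i$ and $\gtrsim n$ examples of the second kind.
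On the latter, the losses of the corresponding classifiers are independent fair coins.
Hence $\E\max_{\Hh_n}|R-\hat R_n|\gtrsim\sqrt{\log(n)/n}$ for every large $n$.

Both theorems rest on a bound for the growth of $W$ under independent arrivals.
We use the following case of \citet[Theorem 3.1.1]{Tal95}.
Let $\mathcal A$ be an event in a product probability space, and let $D(x)$ be the minimum, over $y,y'\in\mathcal A$,
of the number of coordinates $i$ with $x_i\notin\{y_i,y'_i\}$.
Then $\E2^D\le\Prob(\mathcal A)^{-2}$, with outer expectation if necessary.

\begin{lemma}\label{lem:growth}
Let $B_1,B_2,\ldots$ be i.i.d.\ nonempty sets of at most three classifiers, and let
$V(m,\lambda)=\E W(B_1\cup\cdots\cup B_m,\lambda)$. For $m'\ge m\ge1$ and $\lambda\ge0$,
\[
V(m',\lambda)\le V(m,\lambda)+C\sqrt{\log(2m'/m)}.
\]
\end{lemma}

\begin{proof}
The case $m=1$ follows from $0\le W\le\sqrt{\log|\F|}$, so let $m\ge2$.
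Rank the sets by increasing $\min_{B_i}R$, breaking ties with independent uniform variables.
Let $B^*$ be the first-ranked of $B_1,\ldots,B_m$, and let $r=\min_{B^*}R$.
The number $\nu$ of sets among $B_1,\ldots,B_{m'}$ ranked before $B^*$ has $\E\nu=(m'-m)/(m+1)$.

Condition on $B^*$, its index and its tie-breaking variable, and on which indices are ranked after it.
The sets ranked after it are then i.i.d., with some law $Q$.
Let $\F$ be the union of the $m-1$ such sets with index at most $m$, and let $\F'$ be the union of those with index at most $m'$.
For a finite set $S$ of classifiers with risk at least $r$, define
\[
\Gamma(S)=\E_G\max\Bigl\{0,\ \max_{h\in S}\bigl[G(h)-\lambda(R(h)-r)\bigr]\Bigr\}.
\]
Since $B^*$ contains a classifier of risk $r$, we have $W(B_1\cup\cdots\cup B_m,\lambda)\ge\Gamma(\F)-1$.
In the union of all $m'$ sets, the least risk is at most $r$, and at most $3\nu+3$ classifiers lie outside $\F'$.
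Hence $W(B_1\cup\cdots\cup B_{m'},\lambda)\le\Gamma(\F')+\sqrt{\log(3\nu+4)}$.
By Jensen's inequality it now suffices to show, under the conditioning, that
\begin{equation}\label{eq:gamma}
\E\Gamma(\F')\le a+C\sqrt{\log T},\qquad\text{where } a=\E\Gamma(\F),\quad T=\lceil2m'/m\rceil .
\end{equation}

The function $\Gamma$ is monotone, and $0\le\Gamma(S)\le\sqrt{\log(1+|S|)}$.
Gaussian concentration for each of the maxima also gives
$\Gamma(S_1\cup\cdots\cup S_t)\le\max_i\Gamma(S_i)+\sqrt{\log t}$.
Let $\mathcal A$ consist of the lists of $m-1$ sets whose union has $\Gamma\le a+1$.
Markov's inequality gives $Q^{m-1}(\mathcal A)\ge1/(a+1)$,
so Talagrand's inequality gives $\E D\le2\log_2(a+1)\le3a$.

By adding independent sets, we may assume that $\F'$ is the union of $T$ lists, each with law $Q^{m-1}$.
Let $D'$ be the sum of their values of $D$.
Then $\F'$ is covered by $2T$ lists from $\mathcal A$ and at most $3D'$ further classifiers. Therefore
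\begin{align*}
\Gamma(\F')&\le\max\bigl\{a+1,\sqrt{\log(1+3D')}\bigr\}+\sqrt{\log(2T+1)}\\
&\le a+1+\sqrt{\log\bigl(1+3D'e^{-a^2}\bigr)}+\sqrt{\log(2T+1)}.
\end{align*}
Since $\E[3D'e^{-a^2}]\le9Tae^{-a^2}\le9T$, Jensen's inequality yields \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Write $h_0=\rho(\emptyset)$, $h_i=\rho(\{Z_i\})$ and $B_i=\{h_0,h_i\}$, and let $V$ be as in Lemma~\ref{lem:growth}.
We first remove the dependence between the class and the sample.
Let $Z_1',\ldots,Z_n'$ be an independent sample, let $\hat R^t$ be the empirical error on $Z_1,\ldots,Z_t,Z'_{t+1},\ldots,Z'_n$, and put
\[
x_i^t=\sqrt n\,\bigl(R(h_i)-\hat R^t(h_i)\bigr)-\lambda R(h_i)\qquad(0\le i,t\le n).
\]
Fix $t\ge1$, and for $x=x^t$ and $x=x^{t-1}$ write
\[
\max_ix_i=\max_{i\ne t}x_i+\Bigl(x_t-\max_{i\ne t}x_i\Bigr)_+ .
\]
Exchanging $Z_t$ with $Z_t'$ shows that the first term has the same law in both cases.
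The second terms differ by at most $2/\sqrt n$, and each vanishes unless $t$ is the unique maximizer.
For $x^t$ the indices $1,\ldots,t$ are exchangeable, so this has probability at most $1/t$.
For $x^{t-1}$ the indices $t,\ldots,n$ are exchangeable, so it has probability at most $1/(n-t+1)$.
Summing over $t$ gives
\[
\bigl|\E\max_ix_i^n-\E\max_ix_i^0\bigr|\le4\log(en)/\sqrt n .
\]
Add $\lambda\E\min_{\Hh_n}R$ to both expectations, and apply \eqref{eq:clt} to the second one conditionally on $Z_1,\ldots,Z_n$.
This shows that $|\E M_n(\Hh_n,\lambda)-V(n,\lambda)|\le C$.

Put $\phi(n)=V(n,\sqrt n)$. For $n\ge4$, monotonicity in $\lambda$ and Lemma~\ref{lem:growth} give
$V(n,\sqrt n/2)\le\phi(\lfloor n/4\rfloor)+C$. Hence \eqref{eq:slope} yields
\[
\sqrt n\,\Rate(n)\le2\bigl[\phi(\lfloor n/4\rfloor)-\phi(n)\bigr]+C .
\]
Divide by $n$ and sum from $N_1$ to $N_2$.
Since $\phi\ge0$ and $\sum_{n=4m}^{4m+3}1/n\le1/m$, the terms $\phi(\lfloor n/4\rfloor)/n$ with $n\ge4N_1$ are absorbed by the negative terms.
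Those with $n<4N_1$ sum to $O(\sqrt{\log N_1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one-tight}]
For $L\le4$ the upper bound follows from Theorem~\ref{thm:one}.
For $L\ge5$ use the learner and the ratio $\gamma\ge4$ from the proof of Corollary~\ref{cor:tight}.
Let $B_t$ consist of $\rho(\emptyset)$ and the two reconstructions from the $t$th unlabeled point,
so that $\F_m=B_1\cup\cdots\cup B_m$, and again put $\phi(m)=V(m,\sqrt m)$.
The first range of sample sizes contributes $O(\sqrt{\log\gamma})$ by Theorem~\ref{thm:upper}.
For $i\ge2$, apply \eqref{eq:window} with $N_1=\gamma^{i-1}+1$, $N_2=\gamma^i$ and $d=\log(3\gamma^i)\le\log(3N_1^2)\le N_1$.
Since $\sqrt{N_1}/2\ge\sqrt{\gamma^{i-2}}$, Lemma~\ref{lem:growth} bounds the contribution of the $i$th range by
\[
6\bigl[\phi(\gamma^{i-2})-\phi(\gamma^i)\bigr]+C\sqrt{\log\gamma}.
\]
The differences telescope, and $\phi(1)+\phi(\gamma)\lesssim\sqrt{\log\gamma}$.
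There are $O(\log(N)/\Lambda)$ ranges and $\log\gamma\asymp\Lambda$, which proves the upper bound.

For the lower bound use the halfspace rule and the construction of Section~\ref{sec:two}, with
\[
w=2\lceil\log_4L\rceil+46,\qquad n_j=4^{j+w},\qquad u_j=Ln_j,\qquad s_j=1 .
\]
Let $\G_i$ be the set of $\{-1,1\}$-valued functions that are constant on each $i$-cell,
let $\D_i=\{2\tau+g:\tau\in\T_i,\ g\in\G_i\}$, and define $\Phi$ by \eqref{eq:embed}.
Let $\mu_i$ spread its mass evenly over the $2^w$ vectors $v_{i,2\tau_i+g}$, with $\pi_0=1/8$ and $\pi_i=1/(64Ln_i)$ for $i\ge1$.
On $\Omega$, the vector whose $g$ gives the true signs reconstructs a classifier that is correct at all hidden points of level at most $i+w$.

For $n\in(n_{j-1},n_j]$ and $i=\max\{t-w,0\}$, the expected number of occurrences of this vector is $n2^{-w}\pi_i\ge4^{j-t+18}$.
So \eqref{eq:uncovered} gives \eqref{eq:bench}, and as in \eqref{eq:bayes} we obtain
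$\E_\omega\Rate(n)\gtrsim q_j\gtrsim(wn)^{-1/2}$ for $n>4^w$.
The truncated version holds for any $L$ and any $w\ge46$, on $4^w<n\le4^{2w}$.
Conclude as in the proof of Corollary~\ref{cor:tight}.
\end{proof}

\section{Compression Schemes with a Glivenko--Cantelli Range}\label{sec:gc}

Our upper bounds leave room for a sparse set of bad sample sizes.
Whether the full logarithm can appear on such a set depends only on the range of $\rho$.
A sequence of classifiers $h_1,h_2,\ldots$ is \emph{$\sigma$-independent} if the map
$x\mapsto(h_1(x),h_2(x),\ldots)$ is onto $\{-1,1\}^\nats$.
By \citet[Theorem 1.3]{vH13}, the following are equivalent for a countable class of measurable classifiers on a standard Borel space:
it contains no such sequence; it is a universal Glivenko--Cantelli class;
it is totally bounded in $L_1(\mu)$ for every probability measure $\mu$.

\begin{theorem}\label{thm:gc}
Let $\rho$ be a reconstruction function of any size $k\ge1$.
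\begin{enumerate}
\item[(a)] If the range of $\rho$ contains no $\sigma$-independent sequence,
then empirical risk minimization over $\Hh_n$ has $\Rate(n)=o(\sqrt{\log(n)/n})$ for every $P$.
\item[(b)] Otherwise, for every learner using a finite number $u(n)$ of unlabeled points at sample size $n$,
there is a $P$ with $\Rate(n)\gtrsim\sqrt{\log(n)/n}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gc}]
(a) Every countable subset of the range is totally bounded for the probability of disagreement under $P$, and hence so is the range.
Fix $\delta>0$ and a finite $\delta$-net $\mathcal N$.
For an index set $I$ with $|I|\le k$, both the reconstruction from $(Z_i)_{i\in I}$ and its nearest net element are determined by these examples.
On each of the other examples, the difference of their losses has conditional variance at most $\delta$.
Bernstein's inequality and a union bound over $I$ give, for $n\ge2$,
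\[
\Rate(n)\le2\,\E\max_{h\in\Hh_n}|R(h)-\hat R_n(h)|
\lesssim\sqrt{\frac{\log(2|\mathcal N|)}n}+\sqrt{\frac{\delta k\log n}n}+\frac{k\log n}n .
\]
Since $\delta$ is arbitrary, (a) follows.

(b) Use the construction of Section~\ref{sec:two} with $w=1$ and $n_j=4^{s_j}$, for an increasing sequence $s_j$ chosen below.
Put $u_j=\max_{i\le j}(n_i+u(n_i))$, $\pi_0=1/8$ and $\pi_j=2^{-j}/(64u_j)$, so that \eqref{eq:masses} holds.
Define $\G_i$ and $\D_i$ as in the proof of Theorem~\ref{thm:one-tight}; now $|\G_{j-1}|=\sqrt{n_j}$.
Index a $\sigma$-independent sequence in the range as $h_{i,f}=\rho(S_{i,f})$, for $i\ge0$ and $f\in\D_i$.
After discarding at most one term, we may take every $S_{i,f}$ to be nonempty.

The Borel surjection $x\mapsto(h_{i,f}(x))_{i,f}$ has a universally measurable right inverse,
by the Jankov--von Neumann theorem \citep[Theorem 18.1]{Kec95}.
Hence there is a Borel map $\Phi:[0,1)\to\X$ such that, for Lebesgue-almost every $x$,
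$h_{i,f}(\Phi(x))=\sign f(x)$ for all $i$ and $f$.
Almost surely this holds at every hidden point.
Let $\mu_i/\pi_i$ be the law obtained by choosing $g\in\G_i$ uniformly,
choosing a member of $S_{i,2\tau_i+g}$ uniformly, and replacing its label by a fair coin.

On $\Omega$, one of the multisets $S_{j-1,2\tau_{j-1}+g}$ reconstructs a classifier that is correct at all hidden points of level at most $j$.
Look for its members in $k$ disjoint parts of a sample of size $n_j$.
The probability that some member is missing is at most
\[
k\exp\Bigl(-\frac{\lfloor n_j/k\rfloor\,\pi_{j-1}}{2k\sqrt{n_j}}\Bigr).
\]
Choose $s_j$ inductively, so large that this is at most $q_j/100$, that $q_1\le1/8$, and that $q_j\le q_{j-1}/100$ for $j\ge2$.
Then \eqref{eq:bench} holds at $n=n_j$.
By Lemma~\ref{lem:hidden} and the Borel--Cantelli lemma, for almost every $\omega\in\Omega$ and all large $j$,
\[
\Rate(n_j)\ge\frac{q_j}{16}\gtrsim\sqrt{\frac{\log n_j}{n_j}}. \qedhere
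\]
\end{proof}

\end{document}
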